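# The Meta-Generalization Gap Cannot Be Estimated Away: Minimax Limits under Conditional Mutual Information Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mutual information (CMI) bound of Rezazadeh, Jose, Durisi and Simeone controls the distance between the test loss of a meta-learner and its meta-training loss. Its within-task term does not decrease with the number $N$ of tasks. We ask whether the bound can be improved by replacing the meta-training loss with any other statistic, such as a cross-validation or bootstrap estimate. For a fixed hyperparameter, $M$ samples per task and within-task CMI at most $My$, with $y\le0.12$, we determine the smallest worst-case bias exactly. It equals $\sqrt y\,(1+O(y))$ and depends on neither $N$ nor $M$. The same formula holds for the environment-level term. We then show that every finite learning problem can be given side information for which the best hyperparameter is nearly as good as knowing the task, while no meta-learner beats learning from scratch. Finally, for tasks supported on at most $k$ points, we show that the smallest worst-case bias is $\exp(-\Theta(1+M^2/(M+k)))$. The within-task term can therefore be removed for all base-learners precisely when $k=o(M^2)$.

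## I. Introduction

A meta-learner observes $N$ tasks, with $M$ samples each, and selects a hyperparameter $U$ for a base-learner. Its performance is the meta-generalization loss $L(U)$, which is the test loss of the base-learner after training on $M$ samples of a new task. For losses in $[0,1]$, Rezazadeh *et al.* [1] compare this loss with the meta-training loss $L^{\rm tr}(U)$ and prove

$$\mathbb E[L(U)-L^{\rm tr}(U)]\le\sqrt{\frac{2I_{\rm env}}{N}}+\sqrt{\frac{2I_{\rm task}}{M}},\tag{1}$$

where $I_{\rm env}$ and $I_{\rm task}$ are CMI terms of the meta-learner and of the base-learner.

The second term persists as $N\to\infty$. For the training loss this is unavoidable, since a base-learner may overfit every task. But with many tasks one could hope to measure the overfitting and subtract it. For example, leave-one-out validation, averaged over tasks, converges to the exact test loss at sample size $M-1$. Examples with a large generalization gap therefore do not show how far (1) can be improved. That requires a lower bound against all statistics of the meta-training set.

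*Related Work:* The bound (1) combines the CMI framework of Steinke and Zakynthinou [2] with the two-level decomposition of [3]. Later work replaces its information terms by evaluated and sample-wise versions [4], [5], and keeps the training loss as the reference. Bai *et al.* [6] show that minimizing the meta-training loss can be inconsistent as $N\to\infty$. They also show that a train-validation split is consistent for a base-learner that receives fewer samples. To our knowledge, the best accuracy of an arbitrary statistic under CMI constraints has not been determined.

*Contributions:* We prove three results, each valid for every $N$ and $M$.

1. We find the minimax bias exactly when one of the two CMI terms is present, and within a factor of two when both are (Theorem 1). For CMI up to $0.12$ nats per task and per sample, no statistic improves (1) by a factor of three.
2. The obstruction affects learning as well as evaluation. For every finite learning problem, the worst-case regret of meta-learning with side information equals the minimax excess risk of single-task learning (Theorem 2). One additional sample per training task makes the regret vanish as $N\to\infty$.
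3. For tasks supported on at most $k$ points, we determine the minimax bias up to constants in the exponent (Theorem 3). When $k\le M^{2-\delta}$, an explicit statistic replaces the second term of (1) by any desired inverse power of $M$, for every base-learner.

An example with two models and $O(\log M)$ bits per sample shows that the lower bound needs neither a rich model class nor an exponentially large alphabet.

The closest lower bounds come from conventional learning. Gastpar *et al.* [7], [8] show that the risk of certain algorithms cannot be estimated from their training set in overparameterized settings. Luo and Barber [9] limit the power of black-box tests, and Nachum *et al.* [10] limit the accuracy of cross-validation. These results concern a single data set and are not stated under CMI constraints. Ours allow unlimited independent data sets, full knowledge of the algorithm, and arbitrarily small CMI. The no-free-lunch theorem of [11] concerns a different model, in which sources of unknown relevance serve one target task. It is well known that mixtures need not be identifiable from short samples [12]. For Bernoulli tasks, however, Theorem 3 shows that this causes only exponentially small bias.

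The closest upper bound is sample amplification [13], [14], which turns $M$ samples into $M+1$ at total variation cost $O(\sqrt k/M)$. It has been applied to data-dependent estimation in [15]. It gives bias $O(\sqrt k/M)$, the order of the first member of our family of estimators. What Theorem 3 adds is the exponential rate and the converse for arbitrary estimators. Its alternating sum is modelled on iterated bootstrap bias correction [16]. Our lower bounds use standard secret-sharing schemes [17], [18].

## II. Problem Definition

The data space $\mathcal Z$, the model space $\mathcal W$ and the hyperparameter space $\mathcal U$ are finite. The loss is $\ell:\mathcal W\times\mathcal Z\to[0,1]$. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

*Base-learner:* An *environment* consists of a random task $T$ and distributions $P_{Z|T}$. A data set $Z^M=(Z^1,\dots,Z^M)$ is i.i.d. from $P_{Z|T}$ given $T$. We call its unconditional law the *$M$-marginal* of the environment. The base-learner is a channel $P_{W|Z^M,U}$. With $L_T(w)=\mathbb E[\ell(w,Z)\mid T]$, the meta-generalization loss is $L(u)=\mathbb E[L_T(W)]$, where $W$ is trained on $Z^M$ with hyperparameter $u$.

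*Meta-learner:* The meta-learner is a channel from $N$ independent data sets $Z^M_{1:N}$ to $U$. The meta-training loss $L^{\rm tr}(u)$ is the training loss of the base-learner, averaged over these data sets and over its own randomness. A *system* consists of the three spaces, the loss and the two learners.

*CMI terms:* Following [1], a meta-supersample $\tilde Z$ contains $N$ pairs of tasks, with $M$ pairs of samples for each task. Uniform bits $R\in\{0,1\}^N$ select one task from each pair. Uniform bits $S_i\in\{0,1\}^M$ select the training samples of the $i$th selected task. We write

$$I_{\rm env}=I(U;R,S_{1:N}\mid\tilde Z),\qquad I_{\rm task}=I(W;S\mid\tilde Z^{2M}).$$

In the second expression, $\tilde Z^{2M}$ and $S$ are the supersample and selection bits of a new task, independent of $U$. The model $W$ is trained on the selected half with hyperparameter $U$. In [1] this term is also written with conditioning on the whole meta-supersample. The two forms agree in our CMI lower bounds.

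*Estimators:* An estimator is any real function $\Lambda=\Lambda(U,Z^M_{1:N})$. It may depend on the system but not on the environment. The *minimax bias* is

$$B_{N,M}(x,y)=\sup_{\text{systems}}\ \inf_\Lambda\ \sup_{\substack{\text{environments with}\\ I_{\rm env}\le Nx,\ I_{\rm task}\le My}}\big|\mathbb E[L(U)-\Lambda]\big|.\tag{2}$$

Applying (1) to $\ell$ and to $1-\ell$ gives $B_{N,M}(x,y)\le\sqrt{2x}+\sqrt{2y}$. A lower bound on the bias is also a lower bound on the mean absolute error.

## III. A Secret-Sharing Framework

The meta-training set reveals at most the $M$-marginal, whereas $L(u)$ depends on the $(M+1)$-marginal. We use secret sharing to separate the two.

### A. Blocks of Shares

To *share* an element $v$ of a finite abelian group among a set $A$, give each member of $A$ a group element. These elements are drawn uniformly, subject to their sum being $v$, and together they form a *block*. Different blocks are drawn independently given their secrets. A complete block determines its secret. Shares taken from incomplete blocks are independent and uniform, and are jointly independent of all secrets and all complete blocks.

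### B. Advice That Cannot Be Checked

Fix integers $1\le m<n$. Draw $a\in\{\pm1\}^n$ uniformly. For every $j\in[n]$ and every $m$-element set $A\subseteq[n]\setminus\{j\}$, share $a_j$ among $A$ in the multiplicative group $\{\pm1\}$. Let $Y_i$ list all shares held by $i$, and call $\Xi=(a,Y_1,\dots,Y_n)$ the *key*.

For $\sigma\in\{\pm1\}$, let $P_{\sigma,\Xi}$ be uniform on the $n$ points

$$(i,\ \sigma a_i,\ Y_i),\qquad i\in[n].$$

The three entries are the *index*, the *label* and the *tag*. A model is a vector $w\in\{\pm1\}^n$. Its loss is $1$ if $w_i$ differs from the label, and $0$ otherwise.

For $g\in[0,1/2]$, the rule $\mathcal A_g$ maps $m$ samples to a model with independent coordinates. If the indices are distinct and form the set $A$, it decodes $a_j$ for every $j\notin A$ and uses

$$\mathbb E[W_j]=2g\,a_j\quad(j\notin A),\qquad \mathbb E[W_j]=0\quad(j\in A).$$

Otherwise $W$ is uniform.

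The training set thus contains advice about every label except its own. The advice is always right if $\sigma=1$ and always wrong if $\sigma=-1$. The parameter $g$ sets how strongly the rule follows it.

## IV. Minimax Bounds

### A. Main Results

Let

$$\psi(t)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$

For $0\le x\le0.12$, define $\rho(x)\ge0$ by $\psi(2\rho(x))=2x$. Since $\psi(2/3)=0.2425\ldots$ and $\psi(t)/t^2$ increases on $(0,1]$, we have $\rho(x)\le1/3$ and $0.95\sqrt x\le\rho(x)\le\sqrt x$. Also, $\rho(x)=\sqrt x\,(1+O(x))$. For $x>0$, put

$$t=2\rho(x),\quad\theta=\operatorname{artanh}t,\quad c=-\tfrac12\log(1-t^2),\quad\lambda(x)=1-ct/\theta,\tag{3}$$

and let $\lambda(0)=1$. Then $\lambda(x)\in[0,1]$.

**Theorem 1.** *For all $N,M\ge1$ and $x,y\in[0,0.12]$,*

$$\max\{\rho(x),\rho(y)\}\le B_{N,M}(x,y)\le\rho(x)+\rho(y).$$

*In particular, $B_{N,M}(0,y)=\rho(y)$ and $B_{N,M}(x,0)=\rho(x)$. The upper bound holds for the estimator*

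$$\Lambda^\star=\tfrac12+\lambda(x)\lambda(y)\big(L^{\rm tr}(U)-\tfrac12\big).$$

The proof uses the two propositions of the next subsection and is completed in Appendix C. For either term alone, a slightly shrunken training loss is exactly minimax, and (1) is within a factor of $1.5$ of the best guarantee for any statistic.

The bound $\rho(y)$ is proved with two environments that have the same $M$-marginal and the same CMI. It therefore holds even if the law of the meta-training data and the CMI are known exactly. Any data-dependent upper bound that is valid in both environments exceeds the true loss by nearly $2\rho(y)$ in one of them.

The lower bounds persist if the constraints in (2) are placed on smaller quantities, such as the evaluated terms of [4, Thm. 1], because this only admits more environments. The bound $\rho(x)$ is proved with $W=U$ and does not decay with $M$. Hence a bound that divides $I_{\rm env}$ by $NM$, as in [4, Cor. 2], cannot hold for all environments.

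We next turn from evaluating a hyperparameter to choosing one. For an environment $\mathsf E$, let $L^{\rm orc}=\mathbb E[\min_wL_T(w)]$. Let $L^{\rm Bay}$ be the least expected test loss of any rule that maps $Z^M$ to $\mathcal W$.

**Theorem 2.** *Fix $\mathcal Z,\mathcal W,\ell$, a sample size $M$, an environment $\mathsf E$ and an integer $K\ge1$. There are a finite set $\mathcal Y$, environments $(\mathsf E_\sigma)_{\sigma\in\mathbb Z_K}$ on $\mathcal Z\times\mathcal Y$, and a base-learner with $\mathcal U=\mathbb Z_K$, such that the following hold when the loss ignores the component in $\mathcal Y$.*

1. *Each $\mathsf E_\sigma$ becomes $\mathsf E$ when that component is deleted, and all $\mathsf E_\sigma$ have the same $M$-marginal.*
2. *In $\mathsf E_\sigma$, the hyperparameter $\sigma$ satisfies $L(\sigma)\le L^{\rm orc}+|\mathcal W|/K$.*
3. *For every $N$, every meta-learner and every base-learner with outputs in $\mathcal W$, some $\mathsf E_\sigma$ has $\mathbb E[L(U)]\ge L^{\rm Bay}$.*

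*Proof:* See Appendix D. ∎

Let $\mathcal R_M$ be the minimax expected excess risk of conventional learning from $M$ samples, over all distributions on $\mathcal Z$. Randomized rules form a compact convex set, and the excess risk is bilinear in the rule and the prior. The minimax theorem therefore gives $\sup_{\mathsf E}(L^{\rm Bay}-L^{\rm orc})=\mathcal R_M$.

By Theorem 2, the worst-case regret against the best hyperparameter is at least $\mathcal R_M$, even for procedures that may use a base-learner of their own. It is also at most $\mathcal R_M$, since one may ignore the meta-training set and the side information. For binary classification on $d\le M$ points, this regret has the classical order $\sqrt{d/M}$, which is what (1) gives with $I_{\rm task}\le d\log2$.

With $M+1$ samples per training task the situation changes. Validating each hyperparameter on the last sample gives expected regret at most $\sqrt{\log K/(2N)}$, by Hoeffding's maximal inequality.

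Our last theorem identifies when the within-task term can be removed. Let $C_u(z_1,\dots,z_{M+1})$ be the expected loss on the last point after training on the other $M$, averaged over all orderings of the points. For $1\le r\le(M+1)/2$, define

$$h_{u}(z^M)=\sum_{j=1}^r(-1)^{j-1}\binom rj\,C_u(z_1,z_1,\dots,z_j,z_j,z_{j+1},\dots,z_{M+1-j}),\tag{4}$$

and $\Lambda_r=\frac1N\sum_{i=1}^Nh_U(Z_i^M)$. The $j$th term repeats $j$ samples and needs only $M+1-j\le M$ of them.

Call an environment *$k$-sparse* if every $P_{Z|T=\tau}$ is supported on at most $k$ points. The supports may vary with $\tau$. Define $B^{(k)}_{N,M}$ as in (2), for systems with a constant hyperparameter, with the inner supremum over all $k$-sparse environments and no CMI constraint.

**Theorem 3.** *Let $k\ge2$. For every system and every $k$-sparse environment,*

$$\big|\mathbb E[L(U)-\Lambda_r]\big|\le(2^r-1)\sqrt{\frac{2I_{\rm env}}N}+\frac12\prod_{l=1}^r\sqrt{\frac{2l\,(k+2l-3)}{(M-2l+3)(M-2l+2)}}.\tag{5}$$

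*Moreover, with $\kappa=M^2/(M+k)$, for all $N,M\ge1$,*

$$\tfrac12e^{-3\kappa}\le B^{(k)}_{N,M}\le2^{-\kappa/32}.\tag{6}$$

*Proof:* See Appendix E. ∎

For fixed $r$, the last term of (5) is $O((k/M^2)^{r/2})$, whatever the value of $I_{\rm task}$. This includes the range $M\ll k\ll M^2$, where a base-learner can memorize its data and (1) can be vacuous. If instead $k/M^2\to\infty$, the minimax bias tends to $1/2$, which the constant estimator $1/2$ attains.

### B. Selection Inequalities

The upper bound in Theorem 1 follows by applying one inequality at each level. Let $\tilde\zeta=(\zeta_{j,s})_{j\in[m],s\in\{0,1\}}$ be conditionally i.i.d. given a variable $T$. Let $S\in\{0,1\}^m$ be uniform and independent of $(T,\tilde\zeta)$. Let $V$ be the output of a channel with input $(\zeta_{j,S_j})_j$. For a function $f$ with values in $[0,1]$, put

$$p=\frac1m\sum_j\mathbb E f(V,\zeta_{j,S_j}),\qquad q=\frac1m\sum_j\mathbb E f(V,\zeta_{j,1-S_j}).$$

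**Proposition 1.** *If $I(V;S\mid\tilde\zeta)\le mx$, then $|q-p|\le\sqrt{2x}$. If also $x\le0.12$, then*

$$\big|q-\tfrac12-\lambda(x)(p-\tfrac12)\big|\le\rho(x).$$

*Proof:* See Appendix A. The first assertion is the bound of [2]. ∎

The construction of Section III-B approaches equality, with a sign that the data do not reveal.

**Proposition 2.** *The construction of Section III-B has the following properties.*

1. *Averaged over the key, the law of $m$ samples from $P_{\sigma,\Xi}$ does not depend on $\sigma$.*
2. *For every key, the expected test loss of $\mathcal A_g$ is $\frac12-\sigma g\prod_{j=1}^m(1-j/n)$.*
3. *For a fixed or random key, the CMI of $\mathcal A_g$ does not depend on $\sigma$ and is at most $m\big(\frac12\psi(2g)+2m^2/n\big)$.*

*Proof:* See Appendix B. ∎

## V. Example

As in [1], we consider Bernoulli data with squared loss. Let $z,w\in\{\pm1\}$ and $\ell(w,z)=(w-z)^2/4=(1-wz)/2$, and fix the hyperparameter. By Theorem 3, the loss of every base-learner can be estimated with bias $e^{-\Omega(M)}$. We show that, once $O(\log M)$ bits are attached to each sample, no estimator is asymptotically better in the worst case than the training loss.

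*The training loss:* Let $\epsilon_w$ be the test loss of $w$ minus its training loss. Since $\mathbb E\epsilon_w=0$, every base-learner satisfies $|\mathbb E\epsilon_W|\le\frac12\mathbb E|\epsilon_1-\epsilon_{-1}|$. The difference is an average of $M$ centered variables $X_j$, i.i.d. given the task, with variance $s^2\le1$ and $|X_j|\le2$. For $s>0$, the Wasserstein distance of their standardized sum from a standard Gaussian is at most $\mathbb E|X_1|^3/(s^3\sqrt M)$ [20]. Hence, whatever the side information,

$$|\mathbb E\epsilon_W|\le\frac1{\sqrt{2\pi M}}+\frac1M.\tag{7}$$

*The coins:* Draw $\tau\in\mathbb Z$ with probability proportional to $e^{-\tau^2/(2M)}\cosh^M(\tau/M)$, and let $P_\tau(z)\propto e^{\tau z/M}$. This is a discrete form of the Gaussian mixture representation of the Curie–Weiss model. With $D=\sum_jz_j$, the joint law of $(\tau,z^M)$ is proportional to

$$e^{D^2/(2M)}\,e^{-(\tau-D)^2/(2M)}.$$

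Thus $G=\tau-D$ is a symmetric discrete Gaussian, independent of $z^M$.

*The side information:* Let $M\ge2$ and take a prime $Q\in[M^3,2M^3]$. Write $\mathbb F_{Q^2}=\mathbb F_Q\oplus\omega\mathbb F_Q$. In environment $\sigma=\pm1$, a task consists of $\tau$ and the polynomial

$$F(X)=-\sigma X^M+(\sigma\tau+\omega\eta)X^{M-1}+F_0(X).$$

Here $\eta$ is uniform in $\mathbb F_Q$, and $F_0$ is uniform among polynomials of degree at most $M-2$ over $\mathbb F_{Q^2}$. They are independent of each other and of $\tau$. A sample is $(z,i,F(z+\omega i))$, with $z\sim P_\tau$ and an independent uniform $i\in\mathbb F_Q$.

On the $M$ sampled points, $F$ agrees with $\bar F=F+\sigma\prod_j(X-z_j-\omega i_j)$, which has degree at most $M-1$. The coefficient of $X^{M-1}$ in $\bar F$ is

$$\sigma G+\omega\Big(\eta-\sigma\sum_ji_j\Big).$$

Given $(\tau,z^M,i^M)$, its $\omega$-component and all lower coefficients are independent and uniform. Since $G$ is symmetric and independent of $(z^M,i^M)$, the two environments have the same $M$-marginal.

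*The base-learner:* If the $i_j$ are distinct, the base-learner interpolates $\bar F$, reads $\sigma G\bmod Q$ as an integer in $(-Q/2,Q/2)$, and outputs its sign. It tosses a fair coin if this integer is zero or if two indices coincide.

Let $\chi(G)$ be the sign of the representative of $G$, so that $\chi$ is odd. Since $\mathbb E[\chi(G)\tanh(D/M)]=0$, the test loss in environment $\sigma$ is

$$L=\frac12-\frac\sigma2\Pr[i_j\text{ distinct}]\;\mathbb E\Big[\chi(G)\Big(\tanh\frac{D+G}M-\tanh\frac DM\Big)\Big].$$

Relative to fair coins, $z^M$ has density $e^{D^2/(2M)}$ divided by a constant that is at least one. Therefore $\Pr[D=Mv]\le e^{-M(\psi(v)-v^2/2)}\le e^{-Mv^4/12}$, and $D/M\to0$ in probability. Further, $G/\sqrt M$ has bounded second moments and tends in law to a standard Gaussian. With probability tending to one, the indices are distinct and $\chi(G)G=|G|$. The mean value theorem and uniform integrability give

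$$L=\frac12-\sigma\,\frac{1+o(1)}{\sqrt{2\pi M}}.$$

For every $N$, every estimator thus has bias at least $(1-o(1))/\sqrt{2\pi M}$ in one of the two environments. This matches (7), including the constant. The argument only needs $Q/M^2\to\infty$, and each task is supported on $2Q$ points. The example therefore works just above the threshold of Theorem 3.

## VI. Conclusion

For arbitrary learners, each term of the CMI bound (1) is optimal up to a small constant, whichever statistic replaces the meta-training loss. The within-task term can be removed for all base-learners exactly when task supports have size $o(M^2)$.

Our lower bounds are worst-case statements. They use designed side information that depends on $M$, and they leave room for better estimates for particular base-learners. We have not determined $B_{N,M}(x,y)$ exactly when both arguments are positive, nor the best constant in the exponent of (6).

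## Appendix A: Proof of Proposition 1

We begin with the sample-wise reduction of [19]. The bits $S_j$ are independent, and $T$ is independent of $(V,S)$ given $\tilde\zeta$. Hence

$$I(V;S\mid\tilde\zeta)\ge\sum_jI(V;S_j\mid\tilde\zeta)=\sum_jI(V,\tilde\zeta,T;S_j).$$

Fix $j$. Draw signs $X_0,X_1$ independently given all other variables, with means $2f(V,\zeta_{j,s})-1$ for $s=0,1$. The tuple $(V,T,X_{S_j},X_{1-S_j})$ is independent of $S_j$. Given $(V,T)$, the signs $X_{S_j}$ and $X_{1-S_j}$ are independent, because the unselected sample is independent of $V$ and the selected samples given $T$. Let $a_j$ and $b_j$ be their conditional means.

Two independent signs with means $a$ and $b$ differ with probability $(1-ab)/2$. Given that they differ, the second has mean $(b-a)/(1-ab)$. If they agree, they carry no information about their order. By data processing,

$$I(V,\tilde\zeta,T;S_j)\ge I(X_0,X_1;S_j\mid V,T)=\mathbb E\,\Phi(a_j,b_j),$$

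where

$$\Phi(a,b)=\frac{1-ab}2\,\psi\Big(\frac{b-a}{1-ab}\Big),$$

and $\Phi=0$ if $ab=1$. Let $(a,b)=(a_J,b_J)$ for an independent uniform $J\in[m]$. Then

$$\mathbb E\Phi(a,b)\le x,\qquad\mathbb Ea=2p-1,\qquad\mathbb Eb=2q-1.\tag{8}$$

Since $\psi(s)\ge s^2/2$, we have $\Phi\ge(b-a)^2/8$. This proves $|q-p|\le\sqrt{2x}$, and settles the case $x=0$.

Now let $0<x\le0.12$, and take $t,\theta,c$ and $\lambda=\lambda(x)$ from (3). We claim that, for all $a,b\in[-1,1]$,

$$2\Phi(a,b)\ge\theta(b-\lambda a)-c=\theta(b-a)+cta-c.\tag{9}$$

If $ab=1$, the right side is $c(ta-1)\le0$. Otherwise, note that $\psi(t)=\theta t-c$, $\psi'(t)=\theta$ and $\psi''\ge1$. Thus $\psi(s)\ge\theta s-c+(s-t)^2/2$. Substituting $s=(b-a)/(1-ab)$ shows that the left side of (9) exceeds the right side by at least

$$c\,a(b-t)+\frac{\big((b-t)-a(1-bt)\big)^2}{2(1-ab)}.$$

This is nonnegative if $a(b-t)\ge0$. If $a(b-t)<0$, the numerator is at least $4|a(b-t)|(1-t)$ by the AM–GM inequality, and the denominator is at most $4$. Since $t\le2/3$, we have $c\le\frac12\log\frac95<\frac13\le1-t$. This proves (9).

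Taking expectations in (9) and using $2x=\theta t-c$ gives $\mathbb Eb-\lambda\mathbb Ea\le t$. Since $\Phi(-a,-b)=\Phi(a,b)$, the same bound holds for the absolute value. Dividing by two and using (8) completes the proof. ∎

## Appendix B: Proof of Proposition 2

For the first property, condition on the sampled indices and let $J$ be the set they form, so that $|J|\le m$. If $j\in J$, no block with secret $a_j$ is complete, since that would require $m$ indices other than $j$. The observed tags are therefore independent of $(a_j)_{j\in J}$. This vector is uniform, so multiplying it by $\sigma$ does not change the joint law.

For the second property, the expected loss is $\frac12-\sigma g$ if the $m$ training indices and the test index are all distinct. It is $\frac12$ otherwise. The first event has probability $\prod_{j=1}^m(1-j/n)$.

For the third property, the rule ignores the labels, so its CMI does not depend on $\sigma$. Given the supersample, $(W,S)$ is independent of the key. The CMI for a random key is thus the average of the CMIs for fixed keys.

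Fix the key, and suppose that the $2m$ indices of the supersample are distinct. Coordinates of $W$ outside the supersample are independent of $S$. The remaining coordinates form $m$ independent pairs, each depending on one selection bit. After coordinate $i$ is multiplied by $a_i$, each pair consists of independent signs, with mean $0$ at the selected index and mean $2g$ at the other. By the calculation in Appendix A, the pair contributes $\Phi(0,2g)=\psi(2g)/2$.

Two indices coincide with probability at most $2m^2/n$. In that case the information is at most $m\log2\le m$. ∎

## Appendix C: Proof of Theorem 1

*Upper bound:* Let $p_0=\mathbb EL^{\rm tr}(U)$ and $p_2=\mathbb EL(U)$. Let $p_1$ be the expected training loss on a new task with hyperparameter $U$.

Apply $S_i$ to both tasks of the $i$th pair. This gives $2N$ i.i.d. data sets $\tilde\zeta$, and $U$ is computed from those selected by $R$. Moreover,

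$$I(U;R\mid\tilde\zeta)=I(U;R\mid\tilde Z,S_{1:N})\le I_{\rm env}.\tag{10}$$

Proposition 1, with $f$ the per-task training loss, gives $|p_1-\frac12-\lambda(x)(p_0-\frac12)|\le\rho(x)$.

Next apply Proposition 1 to a new task, with $f=\ell$ and the base-learner averaged over $U$. This gives $|p_2-\frac12-\lambda(y)(p_1-\frac12)|\le\rho(y)$. Since $\lambda(y)\in[0,1]$, the triangle inequality yields $|p_2-\mathbb E\Lambda^\star|\le\rho(x)+\rho(y)$.

*Task-level lower bound:* Let $0\le g<\rho(y)$ and $m=M$. Use a constant hyperparameter and the base-learner $\mathcal A_g$. In environment $\sigma$, a task is a random key $\Xi$, with data distribution $P_{\sigma,\Xi}$. Then $I_{\rm env}=0$, and Proposition 2 gives $I_{\rm task}\le My$ for large $n$.

The two environments have the same $M$-marginal, so $\mathbb E\Lambda$ is the same in both. In one of them the bias is at least $g\prod_{j\le M}(1-j/n)$. Let $n\to\infty$, and then $g\uparrow\rho(y)$.

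*Environment-level lower bound:* Let $0\le g<\rho(x)$ and $m=N$. Each pair $(\sigma,\Xi)$ now defines an environment, whose tasks are point masses at points drawn from $P_{\sigma,\Xi}$. The meta-learner applies $\mathcal A_g$ to the first sample of each task, and the base-learner outputs $W=U$. The within-task selection bits have no effect. Hence $I_{\rm task}=0$, and Proposition 2 gives $I_{\rm env}\le Nx$ for every key when $n$ is large.

Averaged over the key, $\mathbb E\Lambda$ does not depend on $\sigma$. For every key, $\mathbb EL(U)=\frac12-\sigma g\prod_{j\le N}(1-j/n)$. Some environment therefore has bias at least $g\prod_{j\le N}(1-j/n)$, and we take limits as before. ∎

## Appendix D: Proof of Theorem 2

Choose a minimizer $w^*(T)$ of $L_T$. For each $z^M$, partition $[0,1)$ into intervals indexed by $\mathcal W$, in a fixed order, with lengths $\Pr[w^*(T)=w\mid z^M]$. This partition depends only on the multiset of samples. For multisets of probability zero, fix it arbitrarily.

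Let $n=KM^2$. Call a set $A\subseteq[n]\times\mathcal Z$ *admissible* if it has $M$ elements with distinct first coordinates. A task of $\mathsf E_\sigma$ is generated as follows.

1. Draw $T$ from $\mathsf E$.
2. Independently for each admissible $A$, draw $F_A$ uniformly from the interval of $w^*(T)$ in the partition given by the second coordinates of $A$. If that interval is empty, set $F_A=0$. Put $V_A=\lfloor KF_A\rfloor$.
3. Share $V_A+\sigma\in\mathbb Z_K$ among $A$.

A sample of this task consists of $z\sim P_{Z|T}$, an independent uniform index $i\in[n]$, and all shares held by $(i,z)$. Deleting the index and the shares recovers $\mathsf E$.

Consider $M$ samples. If two indices coincide, no block is complete and all observed shares are independent noise. Otherwise exactly one block is complete, namely that of $A=\{(i_j,z_j)\}_j$. Given $(T,i^M,z^M,V_A)$, the law of the observed shares then depends only on $(i^M,z^M,V_A+\sigma)$.

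Given only $(i^M,z^M)$, the task $T$ has its posterior law. Each interval is then chosen with probability equal to its length, so $F_A$ is uniform on $[0,1)$. Hence $V_A+\sigma$ is uniform on $\mathbb Z_K$ for every $\sigma$. This proves the first claim.

The base-learner with hyperparameter $u$ decodes the complete block and subtracts $u$, obtaining $v\in\{0,\dots,K-1\}$. It outputs the model whose interval contains $v/K$. If indices coincide, it outputs any model.

For $u=\sigma$, the output is $w^*(T)$ unless indices coincide or the open cell $(V_A/K,(V_A+1)/K)$ contains an endpoint of the partition. These events have probabilities at most $1/K$ and $(|\mathcal W|-1)/K$. This proves the second claim.

For the third claim, draw $\sigma$ uniformly. The law of the meta-training set does not depend on $\sigma$, so $U$ is independent of $\sigma$ and of the new task and its data. When the indices of the new task are distinct, $V_A+\sigma$ is uniform given $(T,i^M,z^M)$. Therefore $U$, the indices and the observed shares are jointly independent of $T$ given $z^M$.

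The output of any base-learner is thus that of a randomized rule based on $z^M$ alone. Its loss, averaged over $\sigma$, is at least $L^{\rm Bay}$. ∎

## Appendix E: Proof of Theorem 3

*The bias on one task:* Put $n=M+1$. Fix $u$ and a task distribution $P$ supported on $d+1\le k$ points. Let $\Delta$ be the law of $(Z,Z)$ for $Z\sim P$. The test loss on this task is $\int C_u\,dP^{\otimes n}$. By (4) and the symmetry of $C_u$, the test loss minus $\mathbb Eh_u(Z^M)$ equals

$$\sum_{j=0}^r(-1)^j\binom rj\int C_u\,d\big(\Delta^{\otimes j}\otimes P^{\otimes(n-2j)}\big)=\int C_u\,d\big((P^{\otimes2}-\Delta)^{\otimes r}\otimes P^{\otimes(n-2r)}\big).\tag{11}$$

The signed measure $\Delta-P^{\otimes2}$ has density

$$\Gamma(z,z')=\frac{\mathbf 1\{z=z'\}}{P(z)}-1$$

with respect to $P^{\otimes2}$. This is the kernel of the orthogonal projection of $L^2(P)$ onto the mean-zero functions, which has rank $d$.

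Let $Z^1,\dots,Z^n$ be i.i.d. from $P$. For a matching $\mu$ of $r$ disjoint pairs in $[n]$, put $\Gamma_\mu=\prod_{\{i,j\}\in\mu}\Gamma(Z^i,Z^j)$. Let $H$ be the average of $\Gamma_\mu$ over all such matchings. By symmetry, (11) equals $(-1)^r\mathbb E[C_uH]$. Since $\mathbb EH=0$ and $|C_u-\frac12|\le\frac12$, its absolute value is at most $\frac12\sqrt{\mathbb EH^2}$.

We compute $\mathbb EH^2$ exactly. If some vertex is covered by only one of two matchings $\mu,\nu$, integrating over that vertex gives $\mathbb E[\Gamma_\mu\Gamma_\nu]=0$. Otherwise $\mu\cup\nu$ is a union of cycles, where a common edge counts as a cycle of length two. Each cycle contributes the trace of a power of the projection, which is $d$.

Let $s_r$ be the sum of $d^{\#\text{cycles}}$ over all $\nu$ that cover the same vertices as a fixed $\mu$. A given vertex can be matched in $\nu$ to its partner in $\mu$, which closes a cycle. It can also be matched to one of $2r-2$ other vertices, which merges two edges of $\mu$ into one. Hence $s_r=(d+2r-2)s_{r-1}$, with $s_0=1$. There are $n!/((n-2r)!\,2^rr!)$ matchings, so

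$$\mathbb EH^2=\prod_{l=1}^r\frac{2l\,(d+2l-2)}{(n-2l+2)(n-2l+1)}.$$

After averaging over the task, $|L(u)-\mathbb Eh_u(Z^M)|$ is at most the last term of (5), for every $u$.

*Proof of (5):* The values of $h_u$ lie in a fixed interval of length $2^r-1$. By (10) and the first assertion of Proposition 1, the expectation of $\Lambda_r$ differs from that of $h_U$ on a new data set by at most $(2^r-1)\sqrt{2I_{\rm env}/N}$. Adding the two bounds gives (5).

*Upper bound in (6):* Here $I_{\rm env}=0$. Take $r=\lfloor\kappa/32\rfloor\le M/32$. If $r=0$, use the constant estimator $1/2$. Otherwise each fraction under a square root in the product in (5) is at most $2r(k+M)/(M/2)^2=8r/\kappa\le1/4$. In both cases the bias is at most $2^{-r-1}\le2^{-\kappa/32}$.

*Lower bound for $k\ge2M$:* Use the task-level environments of Appendix C, with $k$ indices and $g=1/2$. They are $k$-sparse and have the same $M$-marginal. Since $1-v\ge e^{-2v}$ on $[0,1/2]$, every estimator has bias at least

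$$\tfrac12\prod_{j=1}^M(1-j/k)\ge\tfrac12e^{-M(M+1)/k}\ge\tfrac12e^{-2M^2/k}\ge\tfrac12e^{-3\kappa}$$

in one of them.

*Lower bound for $2\le k<2M$:* We use classical Chebyshev moment matching. In environment $s\in\{0,1\}$, a task is a $\pm1$ coin with mean $\cos\varphi$, where $\varphi$ is uniform on $\{(2j+s)\pi/n:0\le j<n\}$ and $n=M+1$.

We have $\mathbb Ee^{\mathrm il\varphi}=0$ for $0<|l|<n$, and $\mathbb Ee^{\pm\mathrm in\varphi}=(-1)^s$. The first $M$ moments of $\cos\varphi$ therefore agree in the two environments, and so do the $M$-marginals. The $n$th moments differ by $2^{2-n}$.

Let $W=\prod_{j\le M}Z^j$ and $\ell(w,z)=(1-wz)/2$. The test losses $(1-\mathbb E\cos^n\varphi)/2$ differ by $2^{-M}$. Every estimator thus has bias at least $2^{-M-1}$ in one environment. This is at least $\frac12e^{-3\kappa}$, because $\kappa>M/3$. ∎
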